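# Transfer Learning from Many Heterogeneous Studies in Semi-parametric Graphical Models: The Critical Study Size Is Polynomial in log log N

Claude

*Autonomous unpublished manuscript*

The Trans-Copula-CLIME estimator learns a sparse latent precision matrix from $n$ target observations and from auxiliary studies that each have their own unknown margins. Its analysis treats the number of studies as fixed. We ask how small the studies can be. Suppose that $N$ auxiliary observations come in studies of size $m$, that each study may differ from the target by a fixed constant, and that their average correlation matrix is close to the target's. We assume bounded eigenvalues and matrix $\ell_1$ norms, polynomially related $n$, $N$ and dimension $p$, and sparsity polynomially smaller than $\sqrt n$ and $p$. If $m\le c\log\log N/\log\log\log N$, no estimator improves on the target-only minimax rate, even when the average equals the target exactly. If $m\ge(\log\log N)^{C}$, the Gaussian transfer rate is attainable up to a factor $N^{o(1)}$. Here $c$ and $C$ are absolute constants. Both statements rest on a result about ranks: on a fixed interval $[-a,a]\subset(-1,1)$, the least worst-case bias of a rank estimator of a Gaussian copula correlation from $m$ observations is $\exp\{-\exp(m^{\Theta(1)})\}$.

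## 1 Introduction

Brain connectivity is commonly described by a graph whose edges are the nonzero entries of a precision matrix $\Omega$. One imaging site rarely has enough subjects to estimate this matrix accurately, so it is natural to borrow data from other sites. Sites differ both in their populations and in their measurement scales.

For Gaussian graphical models, Li, Cai and Li (2020) extended the CLIME estimator of Cai, Liu and Luo (2011) to transfer learning. They obtained the minimax rate
$$\Psi(N)=\Big(\frac{s\log p}{N}+h\delta_n\Big)\wedge\frac{s\log p}{n},\qquad \delta_n=\sqrt{\frac{\log p}{n}}\wedge h, \tag{1.1}$$
where $N\ge n$ is the auxiliary sample size, $s$ is the column sparsity and $h$ bounds the divergence between studies. Zhao, Ma and Kolar (2024) treat sub-Gaussian studies under a different similarity condition, with each study of at least logarithmic size.

The Gaussian copula model of Liu, Lafferty and Wasserman (2009) allows arbitrary continuous margins. In a single study, unknown margins do not affect the rate (Klaassen and Wellner, 1997; Liu et al., 2012; Xue and Zou, 2012). He, Li, Hu and Liu (2021) carried this over to transfer learning. They let every study have its own margins, average the sine-transformed Kendall matrices, and obtain the rate $s\log p/N+h\delta_n$ under side conditions.

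Two features of their paper lead to our question. First, their proof uses $h$ only to bound the *average* divergence. This can be far smaller than the individual divergences, and their simulations start from divergence matrices with independent mean-zero entries. Second, the constant in their concentration lemma for the averaged matrix depends on the number of studies. In a study of size $m$ the sine transform has bias of order $1/m$, which averaging does not remove. A related restriction appears in Xu, Tian and Gu (2016), whose distributed estimator uses at most order $\sqrt N$ machines. How far can $m$ be reduced by *any* method?

In this article we answer this up to a power. Under Assumptions A–C below, and with individual divergences bounded by a fixed positive constant, transfer gives no gain in rate when $m\le c\log\log N/\log\log\log N$. It gives the full gain (1.1), up to $N^{o(1)}$, when $m\ge(\log\log N)^C$. The main step is a rank statistic with doubly exponentially small bias, together with a doubly exponential lower bound on the bias of every rank statistic. By comparison, removing the bias of the sine transform term by term gives $e^{-\Theta(m\log m)}$ and would require $m$ of order $\log N/\log\log N$.

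The margins are incidental parameters in the sense of Neyman and Scott (1948). For panel data, Chernozhukov et al. (2013) give examples of exponentially shrinking identified sets, and Dhaene and Weidner (2023) and Beyhum et al. (2026) develop high-order bias corrections. We know of no earlier doubly exponential bound for rank statistics.

Several of our tools are classical. The upper bound uses the commutation rules of Gaussian integral operators (Howe, 1988), averaged Taylor polynomials (Dupont and Scott, 1980) and Weierstrass division. Its tuning step resembles Shearer's (1989) construction of trees with nearly prescribed eigenvalues. The lower bound uses Plackett's (1954) identity and the iterated-integral structure of orthant probabilities (Aomoto, 1977). It also uses matched priors as in Lepski, Nemirovski and Spokoiny (1999) and a Ramsey reduction as in Moran, Snir and Manber (1985).

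Section 2 gives the model, Section 3 the estimator and Section 4 the theorems. Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

For a matrix $A$, let $A_j$ be its $j$-th column, $\|A\|_1=\max_j\|A_j\|_1$ and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The Frobenius norm is $\|A\|_F$, and $e_j$ is the $j$-th unit vector. We write $\Phi$ for the standard normal distribution function and $\mathrm{KL}$ for Kullback–Leibler divergence.

### 2.1 Gaussian copula distribution

Let $\Sigma$ be a positive definite correlation matrix. A vector $X\in\mathbb R^p$ has a Gaussian copula distribution with latent correlation $\Sigma$ if $X_j=F_j^{-1}(\Phi(Z_j))$, where $Z\sim N(0,\Sigma)$ and the $F_j$ are continuous distribution functions. Its conditional independence graph is the support of $\Omega=\Sigma^{-1}$.

### 2.2 Transfer learning from many studies

The target has latent correlation $\Sigma$. The auxiliary studies have latent correlations $\Sigma^{(1)},\dots,\Sigma^{(K)}$, with average $\Sigma^{\mathcal A}$. Following Li, Cai and Li (2020), put
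$$\Delta^{(k)}=\Omega\Sigma^{(k)}-I_p,\qquad \Delta^{\mathcal A}=\Omega\Sigma^{\mathcal A}-I_p,\qquad \mathcal D(\Delta)=\|\Delta\|_1+\|\Delta^\top\|_1 .$$
The auxiliary data enter through the identity
$$\Sigma^{\mathcal A}\Omega=I_p+(\Delta^{\mathcal A})^\top. \tag{2.1}$$

## 3 Methodology

### 3.1 Rank-based estimator

A *rank statistic of size $m$* is a function $g$ of $(x_1,y_1),\dots,(x_m,y_m)$ that depends only on the ranks of the $x_i$ and the ranks of the $y_i$. Let $\mathbb E_\rho g$ be its mean for independent bivariate normal pairs with correlation $\rho$. The least attainable bias is
$$\mathcal E_m(a)=\inf_g\ \sup_{|\rho|\le a}|\mathbb E_\rho g-\rho| .$$

Kendall's kernel $\operatorname{sign}\{(x_1-x_2)(y_1-y_2)\}$ has mean $(2/\pi)\arcsin\rho$. Products of this kernel over disjoint pairs give only about $m/2$ mean functions. We instead use chains of observations in which each observation is compared with the next in either the $x$ or the $y$ coordinate. There are exponentially many such chains. Combining them lets us approximate a pole at an exponentially precise location in the complex plane. These poles are then used to cancel exponentially many Taylor coefficients of the bias. Theorem 4.1 states the outcome.

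### 3.2 The transfer algorithm

The algorithm takes as inputs the bounds $M$ and $h$ of Section 4.

**Step 1.** From the target sample compute $\widehat S_{ij}=\sin(\pi\widehat\tau_{ij}/2)$, where $\widehat\tau_{ij}$ is Kendall's tau.

**Step 2.** Take the statistic $g$ of Theorem 4.1(ii) with
$$a=1-1/M,\qquad T=\lceil2\log\log N\rceil,\qquad D=\lceil\log N/\log(1/a)\rceil .$$
Its size is $m_0=T^A$. Form $\lfloor m/m_0\rfloor$ disjoint batches of size $m_0$ in each study. For $i\ne j$, let $\widehat S^{\mathcal A}_{ij}$ be the average of $g$ over all batches, applied to variables $i$ and $j$. Put $\widehat S^{\mathcal A}_{ii}=1$.

**Step 3.** Let $\widehat\Omega_j$ minimize $\|\omega\|_1$ over pairs $(\omega,\xi)$ subject to
$$\|\widehat S\omega-e_j\|_\infty\le M\lambda,\quad \|\widehat S^{\mathcal A}\omega-e_j-\xi\|_\infty\le M\lambda_{\mathcal A},\quad \|\xi\|_1\le h,\quad\|\omega\|_1\le M. \tag{3.1}$$
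Here $\lambda=C_1\sqrt{\log p/n}$ and $\lambda_{\mathcal A}=C_1(1+\|g\|_\infty)\sqrt{m_0\log p/N}$, with $C_1$ a large constant. If (3.1) is infeasible, put $\widehat\Omega_j=0$.

**Remark 3.1.** Suppose the auxiliary margins are normal, with unknown means and variances in each study. The sign of the sample covariance of three observations is then exactly unbiased for $\rho$ (Olkin and Pratt, 1958). Using it as $g$, the proof of Theorem 4.2 gives the rate (1.1) for every $m\ge3$. The lower bound for small studies is therefore caused by the nonparametric margins.

## 4 Theoretical results

We begin with the bias of rank statistics.

**Theorem 4.1 (Doubly exponential bias).** There are an absolute constant $C_0$ and an absolute integer $A$ such that the following hold for every $a\in(0,1)$.

(i) For every $m\ge2$, $\ \mathcal E_m(a)\ge(a/2)^{m^{C_0m}}$.

(ii) For all integers $T\ge T_0(a)$ and $1\le D\le e^T/4$, there is a real rank statistic $g$ of size $T^A$ with
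$$|\mathbb E_\rho g-\rho|\le|\rho|^D\quad(|\rho|\le a),\qquad \|g\|_\infty\le\exp(T^A+AD/T).$$

In particular, for fixed $a$ and all large $m$,
$$m^{1/(2A)}\le\log\log\{1/\mathcal E_m(a)\}\le 2C_0\,m\log m .$$

The bound on $\|g\|_\infty$ is what makes (ii) useful for estimation. It allows a bias of $1/N$ with a statistic bounded by $N^{o(1)}$.

For the transfer problem we make three assumptions.

**Assumption A.** The target has $n$ observations and each of the $K$ auxiliary studies has $m\ge2$, with $N=Km$. All observations are independent. Within a study they share a Gaussian copula distribution. The margins are unknown and may differ between studies.

**Assumption B.** For a fixed $M\ge2$, the eigenvalues of $\Sigma$ and of every $\Sigma^{(k)}$ lie in $[1/M,M]$, and $\|\Omega\|_1\vee\|(\Sigma^{\mathcal A})^{-1}\|_1\le M$.

**Assumption C.** For a fixed $\eta\in(0,1/2)$,
$$2\le s\le n^{1/2-\eta},\qquad sn^\eta\le p\le n^{1/\eta},\qquad n\le N\le n^{1/\eta}.$$

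The parameter space $\mathbb G(s,h,H)$ consists of the models that satisfy Assumptions A and B and
$$\max_j\|\Omega_j\|_0\le s,\qquad \mathcal D(\Delta^{\mathcal A})\le h,\qquad \max_k\mathcal D(\Delta^{(k)})\le H .$$
The similarity condition of He et al. (2021) is the case $H=h$. Define
$$\mathcal R=\inf_{\widehat\Omega}\sup_{\mathbb G(s,h,H)}\frac1p\,\mathbb E\|\widehat\Omega-\Omega\|_F^2,$$
where the infimum is over all estimators, whether or not they are based on ranks.

**Theorem 4.2 (Critical study size).** Fix $H\in(0,\infty]$ and suppose Assumption C holds. There is an absolute $c_0>0$ such that the following hold for all large $n$ and every $h\ge0$.

(i) If $m\le c_0\log\log N/\log\log\log N$, then $\mathcal R\asymp s\log p/n$.

(ii) If $m\ge(\log\log N)^{A+1}$, then
$$\Psi(N)\lesssim\mathcal R\lesssim\Psi\big(N^{1-C_2/\log\log N}\big),$$
and the estimator of Section 3.2 attains the upper bound.

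The implied constants and $C_2$ depend only on $M$, $H$ and $\eta$.

For example, take $h=0$ and $N=n^2$. The minimax risk is of order $s\log p/n$ in case (i) and $s\log p/n^{2-o(1)}$ in case (ii). The total auxiliary sample size is the same in both cases.

The upper bound in (ii) does not use $H$, so it also holds when $H=h$. The lower bound in (i) uses that $H$ is a fixed positive number. It does not contradict He et al. (2021). It shows that their argument, which needs only the average divergence, cannot be extended to arbitrarily small studies by any choice of estimator.

## 5 Conclusion

For heterogeneous auxiliary studies with their own unknown margins, and under Assumptions A–C, the study size at which transfer becomes possible lies between two powers of $\log\log N$. We have not determined the exact power, and we do not know whether the factor $N^{o(1)}$ can be removed at these study sizes. Our exponent $A$ is large, so the construction establishes what is possible and is not intended for practical use.

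# APPENDIX: PROOFS OF MAIN THEOREMS

## A.1 Some useful lemmas

**Complex weights.** For complex $|w|<1$ put
$$\rho=\frac{2w}{1+w^2},\quad \alpha=\frac{1+w^2}{1-w^2},\quad \kappa=1-\rho^2=\alpha^{-2},\quad \gamma_w(x,y)=\frac{1}{2\pi}e^{-\alpha(x^2+y^2-2\rho xy)/2}.$$
In the coordinates $(x\pm y)/\sqrt2$ the quadratic form is diagonal, with coefficients $\{(1-w)/(1+w)\}^{\pm1}$. Hence
$$\int\gamma_w=1,\qquad\int|\gamma_w|=\frac{|1-w^2|}{1-|w|^2}\le\frac1{1-|w|},\qquad \operatorname{Re}(\alpha^{\pm1})\ge\frac{1-|w|}4. \tag{A.1}$$
Both marginals of $\gamma_w$ equal $\varphi(x)=(2\pi\alpha)^{-1/2}e^{-x^2/(2\alpha)}$.

For a complex-valued rank statistic $g$, the function $F_g(w)=\int g\prod_i\gamma_w(x_i,y_i)$ is holomorphic on the unit disc. For real $w$ it equals $\mathbb E_\rho g$. Let $\mathcal V(m,\Gamma)$ be the set of $F_g$ with $g$ of size at most $m$ and $\|g\|_\infty\le\Gamma$. This is a compact subset of a finite-dimensional space. Using disjoint observations for products, we have
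$$\mathcal V(m,\Gamma)+\mathcal V(m,\Gamma')\subset\mathcal V(m,\Gamma+\Gamma'),\qquad \mathcal V(m,\Gamma)\,\mathcal V(m',\Gamma')\subset\mathcal V(m+m',\Gamma\Gamma').$$
We also allow $g$ to depend on the rank of a real number $u$ among the $x_i$. This gives functions $F_g(w,u)$ that obey the same rules.

**Accessible functions.** Let $T$ be a large integer and $\mathbb D_T=\{|w|\le1-e^{-T}\}$. We write $\mathrm{poly}$ for a bound $T^C$ whose exponent does not depend on $T$. All bounds are uniform in further indices, such as the point $\zeta$ below.

A function on a subset of $\mathbb D_T$ or of $\mathbb D_T\times\mathbb R$ is *accessible* if, for every fixed $C$, it is uniformly within $\exp(-T^C)$ of some $F_g$ with $g$ of size $\mathrm{poly}$ and $\|g\|_\infty\le e^{\mathrm{poly}}$. The exponents may depend on $C$.

By (A.1), accessible functions are bounded by $e^{\mathrm{poly}}$. Therefore sums and products of $\mathrm{poly}$ many accessible functions, with coefficients bounded by $e^{\mathrm{poly}}$, are accessible. So is a function that, for each $C$, is within $\exp(-T^C)$ of an accessible one.

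**Good points.** Put $B=T^{54}$. At $\zeta=e^{it}$ we have $\kappa(\zeta)=-\tan^2t$. Call $\zeta$ *good* if
$$|\kappa(\zeta)|\le B/2\quad\text{and}\quad|1+b\kappa(\zeta)|\ge2(1+b)/B\ \text{ for all integers }b\ge0 .$$
At any other point, $|\kappa|>B/2$, or $|\kappa|\le5B^{-1/4}$, or $|\kappa+1/b|<4/B$ for some integer $1\le b\le B^{1/4}$. The map $x\mapsto\arctan\sqrt x$ is $\frac12$-Hölder. So the points that are not good lie in $O(B^{1/4})$ arcs of total length $O(B^{-1/8})$.

For good $\zeta$ let
$$\mathcal N=\{|w-\zeta|\le2B^{-3}\},\qquad\mathcal U=\{w\in\mathbb D_T:|w-\zeta|\le B^{-3}\}.$$
On $\mathcal N$ we have $\kappa'=O(B^{3/2})$, so $|\kappa-\kappa(\zeta)|\le1/B$. Letting $b\to\infty$ above gives $\kappa(\zeta)\le-2/B$. Hence, on $\mathcal N$,
$$B^{-1}\le|\kappa|\le B,\qquad1\le|\rho|^2\le B,\qquad|1+b\kappa|\ge(1+b)/B\quad(b=0,1,\dots). \tag{A.2}$$
Finally, put $\mu(b)=(1+b)/(1+\kappa b)$ and $v(t)=2\Phi(t)-1$.

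**Lemma A.1.** The function $w$ is accessible on $\mathbb D_T$.

Call a function *tame* if it is holomorphic on $\mathcal N$ and bounded there by $e^{\mathrm{poly}}$. By Lemma A.1 and Taylor expansion at $\zeta$, tame functions are accessible on $\mathcal U$.

**Lemma A.2.** For every large integer $L$ and $0\le j\le L$ there is a polynomial $\psi$, divisible by $(1-v^2)^{L^2}$, of degree $L^{O(1)}$ and with coefficients at most $\exp(L^{O(1)})$, such that
$$\Big|\int_{\mathbb R}f(t)\psi(v(t))\,dt-f^{(j)}(0)\Big|\le e^{-L}$$
for every entire $f$ with $|f(t)|\le e^{L(1+|t|^2)}$.

**Lemma A.3 (Chains).** Let $\zeta$ be good. Take integers $T\le k\le\mathrm{poly}$, $0\le r_0\le\mathrm{poly}$ and $r_1,\dots,r_k\in\{r,r+1\}$, where $r=kB^2$. Put
$$b=r_0+\mu(r_1+\mu(r_2+\dots+\mu(r_k+1/\kappa)\cdots)). \tag{A.3}$$
Then $b$ is tame, $\operatorname{Re}(b/\alpha)\ge0$ on $\mathcal U$, and $e^{-bu^2/(2\alpha)}$ is accessible on $\mathcal U\times[-e^T,e^T]$.

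**Lemma A.4 (Poles).** For good $\zeta$, the function $1/(w-\zeta)$ is accessible on $\mathbb D_T$.

Write $\|G\|_R=\max_{|w|\le R}|G(w)|$ and $d=T^{-3}$. The symbol $\Xi$ denotes a factor $\exp\{O(\nu/T^4)\}$ with an absolute implied constant, which may change between occurrences.

**Lemma A.5 (Division).** There is $S=\mathrm{poly}$ with the following property. For every integer $\nu\in[B,e^T/2]$ and every $R\in[e^{d-3/T},e^{-2/T}]$, there are $f\in\mathcal V(S,e^S)$ and $R'\in[Re^{-d},R]$ such that:

(a) $f$ vanishes to order at least $\nu$ at $0$, and $\Xi^{-1}\le|f(w)|/R'^{\,\nu}\le\Xi$ on $|w|=R'$.

(b) Every $G$ that is continuous on $|w|\le R'$ and holomorphic inside can be written as $P+fG_1$. Here $G_1$ is of the same kind, $P$ is a polynomial of degree less than $2\nu$, and $\|P\|_{R'}\le\Xi\|G\|_{R'}$.

The last three lemmas serve the lower bounds.

**Lemma A.6.** For $m\ge2$ and $a\in(0,1)$ there is a signed measure $\sigma$ on $[-a,a]$, of total variation one, such that $\int\mathbb E_\rho g\,d\sigma=0$ for every rank statistic $g$ of size $m$, and
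$$\epsilon_m:=\int\rho\,d\sigma\ge(a/2)^{m^{C_0m}}.$$

**Lemma A.7 (Reduction to ranks).** Let $\theta$ range over a finite set. Suppose that under each $\theta$ the array of latent auxiliary observations has a density and is independent of the target data. For every test $\widehat\theta$ and $\varepsilon>0$ there are continuous auxiliary margins, not depending on $\theta$, and a randomized test $\widetilde\theta$ using only the target data and the within-study auxiliary ranks, such that
$$|\mathbb P_\theta(\widehat\theta=\theta)-\mathbb P_\theta(\widetilde\theta=\theta)|\le\varepsilon\quad\text{for all }\theta.$$

**Lemma A.8 (Packing).** Suppose Assumption C holds and $n$ is large. Let $Q=\lfloor n^{\eta/4}\rfloor$, let $1\le s'<s$ be an integer, and let $0<\epsilon\le\{\log Q/(32n)\}^{1/2}$. Put $p_0=2s'Q$ and $\ell=\lfloor p/p_0\rfloor s'^2Q\ge ps'/4$. There are at least $Q^{\ell/4}$ centered Gaussian laws $P_\theta$, with correlation matrices $\Sigma_\theta=\Omega_\theta^{-1}$, such that:

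(a) $\Sigma_\theta-I$ is supported on $\lfloor p/p_0\rfloor$ fixed diagonal blocks of size $p_0$, and its entries are at most $2\epsilon$ in modulus.

(b) Each column of $\Omega_\theta$ has at most $s$ nonzero entries, and $\|\Sigma_\theta-I\|_1\vee\|\Omega_\theta-I\|_1\le3s'\epsilon=o(1)$.

(c) $\|\Omega_\theta-\Omega_{\theta'}\|_F^2\ge\epsilon^2\ell$ for $\theta\ne\theta'$, and $\mathrm{KL}(P_\theta\,\|\,N(0,I))\le\epsilon^2\ell$.

## A.2 Proof of Theorem 4.1

Part (i) follows by integrating $\rho-\mathbb E_\rho g$ against the measure in Lemma A.6.

For (ii), let $\nu_0$ be the least power of two above $BTS$. We prove the following statement by induction over the powers of two $\nu\in[\nu_0,e^T/2]$, for suitable $R=R_\nu$, $m_\nu$ and $\Gamma_\nu$. Every polynomial $P$ of degree less than $2\nu$ admits
$$F\in\mathcal V(m_\nu,\Gamma_\nu\|P\|_R)\quad\text{with}\quad\|P-F\|_R\le e^{-4d\nu}\|P\|_R. \tag{A.4}$$
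For $\nu=\nu_0$, Lemma A.1 and Cauchy's inequalities give (A.4) with $R=e^{-2/T}$, $m_{\nu_0}\le\mathrm{poly}$ and $\Gamma_{\nu_0}\le e^{\mathrm{poly}}$. Each step below reduces $\log R$ by at most $2d$, and there are at most $2T$ steps. So $R$ stays in the range of Lemma A.5.

Assume (A.4), and take $f$ and $R'$ from Lemma A.5. Divide $G$ by $f$ and approximate the remainder $P$ by (A.4). Since $\|P\|_R\le e^{2d\nu}\|P\|_{R'}$, we obtain $G=F+fG_1+E$ with
$$\|F\|_{R'}\le\Xi\|G\|_{R'},\qquad\|E\|_{R'}\le\Xi e^{-2d\nu}\|G\|_{R'}\le\tfrac12\|G\|_{R'}.$$
Repeat the construction on $E$ and sum the geometric series. With Lemma A.5(a), this gives an exact decomposition
$$G=F+fG_1,\qquad F\in\mathcal V(m_\nu,\ \Xi e^{2d\nu}\Gamma_\nu\|G\|_{R'}),\qquad\|G_1\|_{R'}\le\Xi R'^{\,-\nu}\|G\|_{R'}. \tag{A.5}$$

Now let $G$ be a polynomial of degree less than $4\nu$. Fourteen applications of (A.5) give
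$$G=\sum_{i=0}^{13}F_if^i+f^{14}G_{14},\qquad\|f^{14}G_{14}\|_{R'}\le\Xi\|G\|_{R'}.$$
The last term vanishes to order $14\nu$ at zero. For $R''=R'e^{-d}$, the Schwarz lemma yields
$$\|f^{14}G_{14}\|_{R''}\le\Xi e^{-14d\nu}e^{4d\nu}\|G\|_{R''}\le e^{-8d\nu}\|G\|_{R''}.$$
This is (A.4) for $2\nu$, with radius $R''$. Since $R'\ge e^{-3/T}$ and $S\le\nu/T$, we may take $m_{2\nu}=m_\nu+13S$ and $\Gamma_{2\nu}=\Gamma_\nu e^{O(\nu/T)}$. Hence $m_\nu\le\mathrm{poly}$ and $\Gamma_\nu\le e^{\mathrm{poly}+O(\nu/T)}$ throughout.

Finally, take the least power of two $\nu\ge D\vee\nu_0$. Apply (A.5) to $G=\rho(w)$, for which $\|G\|_{R'}\le T$. The resulting $F=F_g$ satisfies
$$|\rho(w)-F_g(w)|\le\Xi\,(|w|/R')^\nu\le(e^{4/T}|w|)^\nu\qquad(|w|\le R').$$
For real $|\rho|\le a$ we have $|w|=|\rho|/(1+\sqrt{1-\rho^2})\le e^{-4/T}|\rho|$ once $T\ge T_0(a)$. So the real part of $g$ has bias at most $|\rho|^D$. All exponents used are absolute, which proves (ii).

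The final display of the theorem follows from (i), and from (ii) with $T=\lfloor m^{1/A}\rfloor$ and $D=\lfloor e^T/4\rfloor$. ∎

## A.3 Proof of Theorem 4.2

Assumption C gives $\log n\asymp\log p\asymp\log N\asymp\log Q$.

**Upper bounds.** Assumption B bounds all off-diagonal correlations by $1-1/M$ in modulus. So the statistic in Step 2 has bias at most $1/N$ in every study, and $m_0(1+\|g\|_\infty)^2\le N^{C_2/\log\log N}$. By Hoeffding's inequalities for U-statistics and for independent sums, with probability at least $1-1/N$,
$$\|\widehat S-\Sigma\|_{\max}\le\lambda,\qquad\|\widehat S^{\mathcal A}-\Sigma^{\mathcal A}\|_{\max}\le\lambda_{\mathcal A}.$$
The loss never exceeds $4M^2$, so it suffices to work on this event.

By (2.1), $\Omega_j$ is feasible in (3.1). Put $u=\widehat\Omega_j-\Omega_j$. From $\|\widehat\Omega_j\|_1\le\|\Omega_j\|_1$ we get $\|u\|_1\le2\sqrt s\|u\|_2$. The first constraint gives $\|\Sigma u\|_\infty\le2M\lambda$. Hence $\|u\|_\infty\le2M^2\lambda$, and $u^\top\Sigma u\le2M\lambda\|u\|_1$ gives $\|u\|_2^2\lesssim s\lambda^2$. This argument does not use the auxiliary constraint. Dropping that constraint proves the upper bound in (i).

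By the second constraint, $\Sigma^{\mathcal A}u$ is the sum of a vector of $\ell_1$ norm at most $2h$ and a vector of $\ell_\infty$ norm at most $2M\lambda_{\mathcal A}$. Therefore
$$\|u\|_2^2/M\le2h\big(2M^2\lambda\wedge\|u\|_2\big)+4M\lambda_{\mathcal A}\sqrt s\,\|u\|_2 .$$
It follows that $\|u\|_2^2\lesssim h\delta_n+s\lambda_{\mathcal A}^2$, which proves the upper bound in (ii).

**Lower bound in (ii).** Suppose that the data laws indexed by the family in Lemma A.8 all have divergence at most $\ell\log Q/16$ from one reference law. By Fano's inequality, every test then has average error probability at least $2/3$. Rounding an estimator to the nearest $\Omega_\theta$ gives
$$\mathcal R\gtrsim s'\epsilon^2. \tag{A.6}$$

First give every study the law $P_\theta$, with $s'=s-1$ and $\epsilon^2=\log Q/(32N)$. This yields $\mathcal R\gtrsim s\log p/N$.

Next, if $h>0$, give the target the law $P_\theta$ and every auxiliary study the law $N(0,I)$. Take
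$$\epsilon=\frac h6\wedge\Big(\frac{\log Q}{32n}\Big)^{1/2},\qquad s'=(s-1)\wedge\Big\lfloor\frac{h}{6\epsilon}\Big\rfloor .$$
Then $\mathcal D(\Delta^{(k)})\le6s'\epsilon\le h\wedge H$, and (A.6) gives $\mathcal R\gtrsim h\delta_n\wedge(s\log p/n)$. Together the two bounds give $\mathcal R\gtrsim\Psi(N)$.

**Lower bound in (i).** Take $s'=s-1$ and $\epsilon^2=\log Q/(32n)$, and give the target the law $P_\theta$. We construct random auxiliary correlation matrices whose average is exactly $\Sigma_\theta$, but whose ranks carry little information about $\theta$.

Apply Lemma A.6 with $a=(1/4)\wedge(H/5)$. For $c_0$ small, $m^{C_0m}\le\sqrt{\log N}$, so $\epsilon_m\ge n^{-o(1)}$. Let $\sigma_*$ be the average of $|\sigma|$ and its reflection about zero, let $\delta_{\{0\}}$ be the unit mass at zero, and put $\beta=1/(Qm)$. For $|t|\le\beta\epsilon_m/2$,
$$\pi_t=(1-\beta)\delta_{\{0\}}+\beta\sigma_*+(t/\epsilon_m)\sigma$$
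is a probability measure on $[-a,a]$ with mean $t$ and variance at most $\beta$. If $\rho\sim\pi_t$, the law of the ranks of $m$ pairs with correlation $\rho$ does not depend on $t$.

Decompose the complete graph on each block into $p_0-1$ perfect matchings. Assign $2J$ studies to each matching, using the same studies for all blocks, where $J=\lfloor K/(2p_0-2)\rfloor$. Since $K\ge n/m\gg p_0$, we have $J\ge K/(4p_0)$. In such a study only matched pairs are correlated. The remaining studies have identity correlation.

For a pair $e$ inside a block put $t_e=K(\Sigma_\theta)_e/J$. Then
$$|t_e|/\beta\le16s'Q^2m\epsilon\le n^{-\eta/2+o(1)}\le\epsilon_m/2 .$$
In the first $J$ studies assigned to its matching, give $e$ independent correlations drawn from $\pi_{t_e}$. Let $\bar\rho_e$ be their average. In the other $J$ studies give $e$ the correlation $t_e-\bar\rho_e$. Do this independently for all pairs.

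The correlations of $e$ sum to $Jt_e$, so $\Sigma^{\mathcal A}=\Sigma_\theta$ in every realization. All correlations are at most $2a\le1/2$ in modulus, and $\mathcal D(\Delta^{(k)})\le4a+o(1)\le H$. Thus every realization lies in $\mathbb G(s,0,H)$.

Define a reference law for the ranks of $e$ by keeping the law of the first $J$ studies, which is free of $\theta$, and using correlation zero in the other $J$. A standard normal pair with correlation $|\rho|\le1/2$ has divergence at most $\rho^2$ from an independent pair. By the chain rule, convexity and data processing, $e$ contributes divergence at most
$$Jm\,\mathbb E(t_e-\bar\rho_e)^2\le m\beta=1/Q .$$
There are at most $2Q\ell$ pairs, and their rank data are independent. So the target data and auxiliary ranks together have divergence at most
$$\ell\log Q/32+2\ell\le\ell\log Q/16$$
from a fixed law.

Fano's inequality gives average error at least $2/3$ for tests based on these data. By Lemma A.7, every test based on the full data has average error at least $1/2$ for some auxiliary margins. Hence (A.6) holds and $\mathcal R\gtrsim s\log p/n$. ∎

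## A.4 Proof of useful lemmas

**Proof of Lemma A.1.** By Kendall's identity and analytic continuation, $\vartheta=2\arctan w$ belongs to $\mathcal V(2,\pi/2)$. On $\mathbb D_T$ we have $|\operatorname{Re}\vartheta|<\pi/2$ and $|\vartheta|\le T+1$. Use the classical integral
$$w=\tan\frac\vartheta2=2\int_0^\infty\frac{\sinh\vartheta t}{\sinh\pi t}\,dt .$$
Truncate it at $t=L$, and replace $\sinh\vartheta t$ by its Taylor polynomial of degree $10(T+1)L$. The total error is $O(e^{-L})$, and the resulting polynomial in $\vartheta$ has bounded coefficients. Take $L$ to be any power of $T$. ∎

**Proof of Lemma A.2.** Let $t(v)$ be the inverse of $v(t)$, and put $\tilde f(v)=f(t(v))t'(v)$. For an absolute $c\in(0,1/8)$, the function $\tilde f$ is holomorphic and bounded by $e^{O(L)}$ on $|v|\le8c$.

Comparing the Gaussian measure of a square with that of its inscribed disc gives $1-v(t)^2\le e^{-t^2/2}$. Hence $|\tilde f(v)|\le2e^L(1-v^2)^{-2L-1}$ on $(-1,1)$.

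Let $\omega(v)$ be proportional to $(1-v^2)^{L^3}$, with $\int_{-c}^c\omega=1$. For complex $|z|\le c$ put
$$\psi_z(v)=\sum_{i\le L^2}\frac1{i!}\,\partial_v^i\{(v-z)^i\omega(v)\}.$$
Integrating by parts and setting aside the boundary terms, $\int_{-c}^c\tilde f\psi_z$ becomes
$$\int_{-c}^c\sum_{i\le L^2}\frac{\tilde f^{(i)}(v)}{i!}(z-v)^i\,\omega(v)\,dv=\tilde f(z)+O\big(e^{O(L)}3^{-L^2}\big).$$
On $[-1,1]$, every derivative of $(v-z)^i\omega$ that occurs is at most $e^{O(L^2\log L)}(1-v^2)^{L^3-L^2}$. So the boundary terms and the integral over $c\le|v|<1$ are at most $e^{-c'L^3}$ for an absolute $c'>0$. Thus $|\int_{-1}^1\tilde f\psi_z-\tilde f(z)|\le e^{-L^2}$.

On a small fixed circle about zero we have $f(t)=\tilde f(v(t))v'(t)$. Integrating over this circle, define
$$\psi=\frac{j!}{2\pi i}\oint\psi_{v(t)}\,v'(t)\,t^{-j-1}dt .$$
By Cauchy's formula the error is at most $e^{O(L\log L)-L^2}\le e^{-L}$. The claims about degree, coefficients and divisibility follow from the formula for $\psi_z$. ∎

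**Proof of Lemma A.3.** Call $z\in\mathbb C$ *admissible* if it is a nonnegative integer or if $|z-r|\le2B+1$. By (A.2), for admissible $z$ and $w\in\mathcal N$,
$$|1+\kappa z|\ge(1+|z|)/(2B),\qquad|\mu(z)|\le2B. \tag{A.7}$$
By induction every argument of $\mu$ in (A.3) is admissible, so $b$ is tame.

*Step 1: a Gaussian kernel.* For $w\in\mathcal U$ define
$$\mathsf Mf=\varphi f,\qquad\mathsf Pf(x)=\int\gamma_w(x,y)f(y)\,dy,\qquad\mathsf Jf(x)=\frac12\int\operatorname{sign}(x-y)f(y)\,dy .$$
Write the product
$$\mathsf P\mathsf M^{r_k}\mathsf P\cdots\mathsf P\mathsf M^{r_1}\mathsf P\mathsf M^{r_0}=\mathsf O_l\cdots\mathsf O_1,\qquad\mathsf O_i\in\{\mathsf M,\mathsf P\},\quad l\le\mathrm{poly}.$$
Its integral kernel has the form
$$W(x,u)=c\exp\{-bu^2/(2\alpha)+\varepsilon xu+\xi x^2\}.$$
To compute it, start from the leftmost $\mathsf P$, for which $(c,b,\varepsilon,\xi)=(1/(2\pi),1/\kappa,\alpha\rho,-\alpha/2)$. Appending $\mathsf M$ on the right multiplies $c$ by $(2\pi\alpha)^{-1/2}$ and adds one to $b$. Appending $\mathsf P$ and completing the square gives
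$$\Big(\frac{c}{\sqrt{2\pi\alpha(1+\kappa b)}},\ \ \mu(b),\ \ \frac{\rho\varepsilon}{1+\kappa b},\ \ \xi+\frac{\varepsilon^2}{2\alpha(1+\kappa b)}\Big).$$
So the final $b$ is (A.3). By (A.2) and (A.7), $c$ and $1/c$ extend to tame functions, and $|\xi|\le\mathrm{poly}$. Each appended $\mathsf P$ multiplies $|\varepsilon|$ by at most $4B^{3/2}/r\le e^{-2}$. Hence $|\varepsilon|\le Be^{-2k}\le e^{-T}$.

The function $W(0,\cdot)$ is bounded on $\mathbb R$, so $\operatorname{Re}(b/\alpha)\ge0$. Consequently,
$$|W(x,u)|\le e^{\mathrm{poly}\cdot(1+|x|^2)}\qquad(x\in\mathbb C,\ \ u\in[-e^T,e^T]). \tag{A.8}$$

*Step 2: the corresponding rank statistic.* With $\delta_u$ the unit mass at $u$, put
$$Y(\cdot,u)=\mathsf O_l\mathsf J\cdots\mathsf O_1\mathsf J\,\delta_u .$$
Take $l$ observations and give each an incoming and an outgoing coordinate. For observation $i$ these are the same coordinate if $\mathsf O_i=\mathsf M$, and different coordinates if $\mathsf O_i=\mathsf P$. The first incoming coordinate is $x_1$. Each later incoming coordinate has the same type, $x$ or $y$, as the preceding outgoing one.

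Form the product of $\frac12\operatorname{sign}(\mathrm{in}_i-\mathrm{out}_{i-1})$ over $i\le l$, with $\mathrm{out}_0=u$. Multiply it by the signs of the differences between $\mathrm{out}_l$ and the same coordinate of $j$ further observations. This is a rank statistic $g$ of size $l+j$, bounded by one. Since $2\mathsf J\varphi(x)=v(x/\sqrt\alpha)$,
$$F_g(w,u)=\int_{\mathbb R}Y(x,u)\,v(x/\sqrt\alpha)^j\,dx. \tag{A.9}$$

*Step 3: a differential equation.* Put $\mathsf D_z=\partial_x+zx/\alpha$. We have $\mathsf D_0\mathsf Jf=f$ for finite measures $f$. Differentiation and integration by parts give, on tempered distributions,
$$\mathsf M\mathsf D_z=\mathsf D_{z+1}\mathsf M,\qquad\mathsf P\mathsf D_z=\rho^{-1}(1+\kappa z)\,\mathsf D_{\mu(z)}\mathsf P .$$
Write $W(\cdot,u)=\mathsf O_l\mathsf D_0\mathsf J\cdots\mathsf O_1\mathsf D_0\mathsf J\delta_u$. Starting with $\mathsf O_1$, move each $\mathsf O_i$ past the differential operators accumulated so far, and insert the next $\mathsf D_0\mathsf J$ immediately to their right. This is an induction on $i$, and it yields
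$$a_*\,\mathsf D_{z_1}\cdots\mathsf D_{z_l}Y(x,u)=W(x,u). \tag{A.10}$$
Each index starts at zero. When it first meets $\mathsf P$ it is a nonnegative integer, and at each later $\mathsf P$ it is within $2B+1$ of $r$. So (A.7) applies throughout. Since $\mathsf O_l=\mathsf P$, the $z_i$ are tame with $|z_i|\le2B$. The scalar $a_*$ is a product of at most $l^2$ factors $\rho^{-1}(1+\kappa z)$, so $a_*$ and $1/a_*$ are tame.

By (A.1), $Y=\mathsf Pf$ with $\|f\|_\infty\le e^{Tl}$. So $Y$ is entire in $x$, and (A.10) holds on $\mathbb C$. Since $\operatorname{Re}\alpha\ge e^{-T}/4$, the defining integral gives $|Y|\le e^{\mathrm{poly}}$ for $|x|\le e^{-T}$. Hence the first $l$ derivatives of $Y$ at zero are at most $e^{\mathrm{poly}}$.

View (A.10) as a first-order system for $Y,\ \mathsf D_{z_l}Y,\ \dots,\ \mathsf D_{z_2}\cdots\mathsf D_{z_l}Y$. Its coefficients are at most $\mathrm{poly}\cdot(1+|x|)$, and its forcing term obeys (A.8). Gronwall's inequality along rays gives
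$$|Y(x,u)|\le e^{\mathrm{poly}\cdot(1+|x|^2)}\qquad(x\in\mathbb C,\ \ u\in[-e^T,e^T]). \tag{A.11}$$

*Step 4: evaluation at zero.* By (A.11), Lemma A.2 applies to $t\mapsto Y(\sqrt\alpha\,t,u)$ for each $j\le l$, with $L$ any large power of $T$. The polynomial $\psi$ does not depend on $(w,u)$.

The function $Y(x,u)\psi(v(x/\sqrt\alpha))$ is entire of order at most two. It has Gaussian decay on $\mathbb R$, because $Y=\mathsf Pf$ and $\mathsf J\varphi$ is bounded. It has Gaussian decay on $\sqrt\alpha\,\mathbb R$, because $(1-v^2)^{L^2}$ divides $\psi$. These two lines meet at an angle below $\pi/4$. By the Phragmén–Lindelöf principle, $x^2$ times the function is bounded between them, so we may rotate the contour. This gives
$$\Big|\alpha^{-1/2}\int_{\mathbb R}Y(x,u)\psi(v(x/\sqrt\alpha))\,dx-\alpha^{j/2}\partial_x^jY(0,u)\Big|\le e^{-L}.$$
By (A.9), each $\partial_x^jY(0,u)$ with $j\le l$ is therefore accessible. At $x=0$, equation (A.10) expresses $e^{-bu^2/(2\alpha)}$ as a linear combination of these derivatives with tame coefficients. ∎

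**Proof of Lemma A.4.** Take $\mathrm{poly}$ many functions $b$ of the form (A.3), and let $\Lambda$ be one plus their sum. By Lemma A.3, the product of the functions $e^{-bu^2/(2\alpha)}$ is accessible on $\mathcal U\times[-e^T,e^T]$.

Integrating this product against $\varphi(u)$ amounts to making $u$ the $x$ coordinate of one more observation. The range $|u|>e^T$ is negligible. Indeed, it has $|\varphi|$-mass at most $\exp(-e^T/10)$ by (A.1), while the product and its approximants are at most $e^{\mathrm{poly}}$ on all of $\mathbb R$. The square of the integral is $1/\Lambda$. So $1/\Lambda$ is accessible on $\mathcal U$, where also
$$|\Lambda|\ge|\alpha|\operatorname{Re}(1/\alpha)\ge e^{-2T}. \tag{A.12}$$

We now choose the chains so that $\Lambda(\zeta)$ is nearly zero. In this and the next paragraph all functions are evaluated at $\zeta$, where $\kappa<0$. For real $z,z'$ within $2B+1$ of $r$,
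$$\frac{\mu(z)-\mu(z')}{z-z'}=\frac{1-\kappa}{(1+\kappa z)(1+\kappa z')}=\lambda_*\{1+O(B/r)\},\qquad\lambda_*=\frac{1-\kappa}{(\kappa r)^2}.$$
Here $1/\mathrm{poly}\le\lambda_*\le1/B$. Let $b^{(0)}$ be (A.3) with $r_0=0$ and all other $r_i=r$. Let $b^{(i)}$ be obtained by changing only $r_i$ to $r+1$. Then $-2B\le b^{(0)}\le-1/B$. Since $kB/r=1/B$,
$$\lambda_i:=b^{(i)}-b^{(0)}\in[\lambda_*^i/2,\ 2\lambda_*^i]\qquad(1\le i\le k).$$

Put $n_*=\lceil4k/\lambda_*\rceil$, and write $-n_*b^{(0)}=1+r_0+x$ with $r_0$ a nonnegative integer and $x\in[0,1)$. The greedy expansion of $x$ gives integers $0\le n_i\le4/\lambda_*$ with $|x-\sum_in_i\lambda_i|\le\lambda_k\le e^{-k}$. Use $n_i$ copies of $b^{(i)}$ and $n_*-\sum_in_i$ copies of $b^{(0)}$, and add $r_0$ to one copy. Then $|\Lambda(\zeta)|\le e^{-k}$.

The function $V(w)=\{\Lambda(w)-\Lambda(\zeta)\}/(w-\zeta)$ is tame. So $V/\Lambda$ is accessible on $\mathcal U$. By (A.12), it differs there from $1/(w-\zeta)$ by at most $e^{3T-k}$. Since $k$ can be any power of $T$, the function $1/(w-\zeta)$ is accessible on $\mathcal U$.

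Let $F_g$ be an approximant on $\mathcal U$, and put $q=\{(1+\bar\zeta w)/2\}^L$. The function $(1-q)/(w-\zeta)$ is a polynomial. Hence $qF_g+(1-q)/(w-\zeta)$ is accessible on $\mathbb D_T$. It differs from $1/(w-\zeta)$ by $q\{F_g-1/(w-\zeta)\}$. We have $|q|\le1$ on $\mathbb D_T$ and $|q|\le(1-B^{-6}/4)^{L/2}$ on $\mathbb D_T\setminus\mathcal U$. Taking $L$ to be a large power of $T$ finishes the proof. ∎

**Proof of Lemma A.5.** Put $D'=\lceil(1+T^{-6})\nu\rceil\le e^T$. At most $O(D'B^{-1/8}+B^{1/4})<\nu T^{-6}$ of the $D'$-th roots of unity fail to be good. So more than $\nu$ of them are good.

For each good root choose $F_\zeta$ within $e^{-2T}$ of $1/(1-\bar\zeta w)$ on $\mathbb D_T$, using Lemma A.4. Its first $D'$ Taylor coefficients are within $1/(2D')$ of $(\bar\zeta^j)_{j<D'}$. By dimension, some unit vector $(c_\zeta)$ makes $f=\sum c_\zeta F_\zeta$ vanish to order $\nu$ at zero. We have $f\in\mathcal V(S,e^S)$ for some $S=\mathrm{poly}$ that does not depend on $\nu$.

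The vectors $(\bar\zeta^j)_{j<D'}$ are orthogonal. So the first $D'$ coefficients of $f$ have $\ell_2$ norm at least $\sqrt{D'}/2$, and one of them has modulus at least $1/2$. Write $f=w^\nu U$. Then $|U|\le e^{3T}$ on $\mathbb D_T$, and $U$ has a coefficient of index at most $\nu T^{-6}$ with modulus at least $1/2$. Hence, at some $w_0$ with $|w_0|=1/2$,
$$\log\{e^{3T}/|U(w_0)|\}=O(\nu T^{-6}).$$

By the Poisson–Jensen formula on $\mathbb D_T$, the function $U$ has $O(\nu T^{-5})$ zeros in the disc $|w|<e^{-1/T}$. Divide $U$ by the Blaschke product of these zeros for that disc, and call the quotient $U_0$. Harnack's inequality for $\log(e^{3T}/|U_0|)$ gives $|U_0|\ge e^{-O(\nu T^{-5})}$ on $|w|\le e^{-2/T}$.

Choose $R'\in[Re^{-d},R]$ at distance at least $e^{-2T}$ from the moduli of all these zeros. This is possible because there are fewer than $e^T$ of them. On $|w|=R'$ each Blaschke factor has modulus at least $e^{-3T}$. This proves (a).

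For (b), let $\Pi$ be the monic polynomial whose zeros are those of $f$ in $|w|<R'$, with multiplicity. Its degree is at most $2\nu$, and $\max|\Pi|/\min|\Pi|\le\Xi$ on $|w|=R'$. The polynomial interpolating $G$ at these zeros is
$$P(w)=\frac1{2\pi i}\oint_{|z|=R'}\frac{G(z)}{\Pi(z)}\,\frac{\Pi(z)-\Pi(w)}{z-w}\,dz .$$
By Bernstein's inequality, the divided difference is at most $2\nu\|\Pi\|_{R'}/R'$. Hence $\|P\|_{R'}\le\Xi\|G\|_{R'}$, and $f$ divides $G-P$. ∎

**Proof of Lemma A.6.** By exchangeability, each $\mathbb E_\rho g$ is a linear combination of the $m!$ functions
$$P_\pi(\rho)=\mathbb P_\rho(x_1<\dots<x_m,\ y_{\pi(1)}<\dots<y_{\pi(m)}).$$
We find a differential operator with integer polynomial coefficients of controlled size that annihilates every $P_\pi$ but not the function $\rho$.

*Step 1: a rational system.* Each $P_\pi$ equals $\mathbb P(Z>0)$, where $Z$ is the vector of $2m-2$ consecutive differences. Its covariance $C(\rho)$ is positive definite for $|\rho|<1$. The entries of $C$ are integer polynomials of degree at most one, with coefficients at most two in modulus.

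For an index set $S$, let $C_S$ be the corresponding principal submatrix. Conditionally on $Z_S=0$, let $C^S$ be the covariance of the remaining coordinates, $r^S_{ij}$ their correlations, and $Q_S$ the probability that they are all positive. Plackett's (1954) identity states that
$$Q_S'=\sum_{i<j,\ i,j\notin S}\frac{(r^S_{ij})'}{2\pi\sqrt{1-(r_{ij}^S)^2}}\;Q_{S\cup\{i,j\}}. \tag{A.13}$$
Put $y_S=(2\pi)^{-|S|/2}(\det C_S)^{-1/2}Q_S$. Since $\det C_{S\cup\{i,j\}}=\det C_S\cdot C^S_{ii}C^S_{jj}\{1-(r^S_{ij})^2\}$, system (A.13) becomes
$$y_S'=-\frac{(\det C_S)'}{2\det C_S}\,y_S+\sum_{i<j,\ i,j\notin S}\Big[(C^S_{ij})'-\tfrac12C^S_{ij}\{\log(C^S_{ii}C^S_{jj})\}'\Big]y_{S\cup\{i,j\}}.$$
Its coefficients lie in $\mathbb Q(\rho)$. Stack these systems over all $\pi$ to get $y'=\mathsf Ay$, of dimension at most $m!4^m$. Let $\mathsf e_0$ be the row vector that sums the components $y_\emptyset$. Let $\mathcal W$ be the space of functions $\mathsf e_0y$, where $y$ ranges over all complex solutions on $(-1,1)$. Every $P_\pi$ lies in $\mathcal W$.

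*Step 2: the function $\rho$ is not in $\mathcal W$.* Each coefficient in (A.13) is a constant multiple of the logarithmic derivative of a nonzero algebraic function $\sqrt{1-r^2}+ir$. So each of its branches is $O(1/|\rho|)$ at infinity.

Continue any solution along a path that avoids the finitely many singularities and ends in a ray. System (A.13) is strictly triangular and has depth less than $m$. Hence $y_\emptyset=Q_\emptyset=O(\log^m|\rho|)$ along the ray, for every solution. No sum of such functions equals $\rho$.

*Step 3: a scalar operator.* Put $\mathsf e_{j+1}=\mathsf e_j'+\mathsf e_j\mathsf A$, so that $(\mathsf e_0y)^{(j)}=\mathsf e_jy$. Let $\nu\le m!4^m$ be the least index for which $\mathsf e_0,\dots,\mathsf e_\nu$ are dependent over $\mathbb Q(\rho)$. A relation $\sum_jl_j\mathsf e_j=0$ gives an operator $\mathsf L=\sum_jl_j\partial^j$ of order $\nu$ that annihilates $\mathcal W$.

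At a generic point, $\mathsf e_0,\dots,\mathsf e_{\nu-1}$ are independent and $y$ can be prescribed freely. So $\dim\mathcal W\ge\nu$, and $\mathcal W$ is the whole local solution space of $\mathsf L$. By Step 2, $\mathsf L[\rho]\ne0$.

Call an integer polynomial *moderate* if its degree and the logarithm of the sum of its absolute coefficients are at most $m^{O(m)}$. The polynomial $q=2\prod_{\pi,S}(\det C_S)^2$ is moderate, and so are the entries of $q\mathsf A$. The rows $\mathsf E_j=q^j\mathsf e_j$ satisfy
$$\mathsf E_{j+1}=q\mathsf E_j'-jq'\mathsf E_j+\mathsf E_j(q\mathsf A),$$
so their entries are moderate for $j\le\nu$. By Cramer's rule, the $l_j$ can be taken to be signed $\nu\times\nu$ minors of the matrix with rows $q^\nu\mathsf e_j$. They are then moderate as well.

*Step 4: the measure.* Put $k=\lceil1/a\rceil$, so that $2\le k\le2/a$, and let $\chi=\mathsf L[\rho]\,(1-k^2\rho^2)^\nu$. Let $\mathsf L^*$ be the formal adjoint of $\mathsf L$. Integration by parts on $[-1/k,1/k]$ has no boundary terms and gives
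$$\int P_\pi\,\mathsf L^*\chi=0,\qquad\int\rho\,\mathsf L^*\chi=\int\mathsf L[\rho]^2(1-k^2\rho^2)^\nu>0 .$$
The last integrand is an integer polynomial of some degree $j\le m^{O(m)}$. So its integral is at least $1/\{k^{j+1}(j+1)!\}$. Also $\int|\mathsf L^*\chi|\le k^{m^{O(m)}}$. Normalizing $\mathsf L^*\chi\,d\rho$ on this interval gives $\sigma$. ∎

**Proof of Lemma A.7.** There are $Kp$ auxiliary margins, each observed $m$ times. Given a set $I$ of $Kpm$ positive integers and a rank configuration $\mathbf r$, form artificial data as follows. Assign successive groups of $m$ elements of $I$ to the margins, arrange each group according to $\mathbf r$, and add independent uniform $(0,1)$ variables to all entries.

Let $c_{\theta,\mathbf r}(I)$ be the probability that $\widehat\theta=\theta$ on these data, with target data drawn under $\theta$. There are finitely many pairs $(\theta,\mathbf r)$. By the infinite Ramsey theorem, there is an infinite set $\mathbb I$ of integers such that every $c_{\theta,\mathbf r}(I)$ varies by at most $\varepsilon/2$ over $I\subset\mathbb I$. Fix one such subset $I_0$. Let $\widetilde\theta$ apply $\widehat\theta$ to the artificial data built from $I_0$ and the observed ranks.

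Assign successive groups of $q$ elements of $\mathbb I$ to the margins. Let each margin be uniform on the union of the intervals $[i,i+1)$ over its group. An observation with latent value $Z$ is then the $\lceil q\Phi(Z)\rceil$-th integer of its group plus the fractional part of $q\Phi(Z)$, almost surely.

As $q\to\infty$, the density of the array $\Phi(Z)$ differs by $o(1)$ in $L^1$ from its averages over cubes of side $1/q$. Under the averaged density, the fractional parts are independent uniforms, independent of the cube. With probability $1-o(1)$, no two observations of one margin fall in the same interval. Given such a cube, the success probability is $c_{\theta,\mathbf r}(I)$ for some $I\subset\mathbb I$, where $\mathbf r$ is the observed rank configuration. Taking $q$ large proves the lemma. ∎

**Proof of Lemma A.8.** Split each block into $s'$ left groups and $s'$ right groups of size $Q$. Join every left group to every right group by a perfect matching. The graph has degree at most $s'$ and has $\ell$ edges. It is encoded by a word of length $\ell$ over $Q$ letters.

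There are $(Q!)^{\ell/Q}\ge(Q/e)^\ell$ such words, and a Hamming ball of radius $\ell/2$ contains at most $2^\ell Q^{\ell/2}$ words. A greedy selection gives at least $Q^{\ell/4}$ graphs, any two differing in at least $\ell/2$ edges.

Let $\mathsf B_\theta$ be their adjacency matrices, and put $P_\theta=N(0,(I+\epsilon\mathsf B_\theta)^{-1})$. Let $V$ be the diagonal part of this covariance. Then $1\le V_{ii}\le(1-s'\epsilon)^{-1}$ and
$$\Omega_\theta=V^{1/2}(I+\epsilon\mathsf B_\theta)V^{1/2}.$$
Parts (a) and (b) follow from the Neumann series, using $\|\mathsf B_\theta^j\|_{\max}\le s'^{\,j-1}$ and $\|\mathsf B_\theta\|_1\le s'$.

Every edge gives an entry of $\Omega_\theta$ of size at least $\epsilon$, and every non-edge gives zero. This proves the separation in (c). Finally, if $x_i$ are the eigenvalues of $\epsilon\mathsf B_\theta$, then $|x_i|\le1/4$ and
$$\mathrm{KL}(P_\theta\,\|\,N(0,I))=\frac12\sum_i\Big\{\log(1+x_i)-\frac{x_i}{1+x_i}\Big\}\le\frac12\sum_ix_i^2=\epsilon^2\ell .\qquad∎$$
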